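# A note on the exact worst-case residual of the proximal point method with alternating inertia in [0,1] or with varying stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract** Mu and Peng proved an $O(1/k)$ bound on the squared residual of the *proximal point method* (PPM) with alternating inertial steps. In this note, we find the best possible bound for their method, with a constant proximal parameter, for every iteration count and every sequence of inertial stepsizes in $[0,1]$. In a Hilbert space of dimension at least two, the worst maximal monotone operator is a multiple of a planar rotation, or a limit of such operators. In particular, the constant $1/k$ of Mu and Peng can be lowered to $(1-1/k)^{k-1}/k$, and no further if it is to hold for all stepsizes in $[0,1]$. These results follow from an exact formula for the relaxed PPM with proximal parameters $\lambda_k>0$ and relaxation factors $1+\beta_k$, valid whenever $0\le\beta_k\le\min\{1,\lambda_{k+1}/\lambda_k\}$. The formula also gives the exact worst-case residual of the classical PPM with arbitrary positive stepsizes. Examples show that none of the three restrictions on $\beta_k$ can be dropped. To our knowledge, such exact bounds were previously available only for constant parameters.

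## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\rightrightarrows H$ be maximal monotone. We are concerned with the problem

$$\text{find } x^*\in H \text{ with } 0\in T(x^*). \tag{1}$$

The *proximal point method* (PPM, [17]) approaches (1) by applying the resolvents $J_{\lambda T}=(I+\lambda T)^{-1}$ repeatedly. The inertial PPM of Alvarez and Attouch [1] extrapolates before each application, and its iterates may move away from the solution set. To recover Fejér monotonicity along the even iterates, Mu and Peng [15] extrapolate only at every other step:

$$x^{k+1}=J_{\lambda T}(\bar x^k),\qquad \bar x^k=\begin{cases}x^k,& k\text{ even},\\ x^k+\alpha_k(x^k-x^{k-1}),& k\text{ odd}.\end{cases} \tag{2}$$

For $\alpha_k\in[0,1]$ and any solution $x^*$, they prove that

$$\min_{0\le i\le k-1}\|x^{2i+2}-\bar x^{2i+1}\|^2\le\frac{\|x^0-x^*\|^2}{k}. \tag{3}$$

The right-hand side does not involve $\{\alpha_k\}$, so (3) does not tell us what inertia gains or costs. We ask for the smallest constant that can replace $1/k$, as a function of the whole sequence $\{\alpha_k\}$.

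Iutzeler and Hendrickx [11] observed that alternating inertia is a form of alternating relaxation. Accordingly, we study the relaxed PPM [9] with varying parameters. It starts from $\bar x^0=x^0$ and reads

$$x^{k+1}=J_{\lambda_kT}(\bar x^k),\qquad \bar x^{k+1}=x^{k+1}+\beta_k(x^{k+1}-\bar x^k), \tag{4}$$

where $\lambda_k>0$. Method (2) is the case in which $\lambda_k\equiv\lambda$, $\beta_k=\alpha_{k+1}$ for even $k$, and $\beta_k=0$ for odd $k$. The classical PPM is the case $\beta_k\equiv0$. We measure progress by the residual

$$g^k:=(\bar x^k-x^{k+1})/\lambda_k\in T(x^{k+1}).$$

Upper bounds for (4) are well known. Brézis and Lions [4] proved that $\|g^N\|^2\le\|x^0-x^*\|^2/\sum_{k\le N}\lambda_k^2$ for the classical PPM. For $\lambda_k\equiv1$ and $|\beta_k|\le1$, the standard bound has the constant $1/(1+\sum_{k<N}(1-\beta_k^2))$; see, e.g., [7].

Exact constants came later, through the performance estimation approach of Drori and Teboulle [8]. Gu and Yang [10] showed that the exact constant for $\lambda_k\equiv1$ and $\beta_k\equiv0$ is $N^N/(N+1)^{N+1}$, and that a planar rotation attains it; see also [20]. Lieder [14] treated the Krasnosel'skiĭ–Mann iteration with a constant weight in $[1/2,1]$, which corresponds to a constant $\beta_k\in[0,1]$. These two results are the closest to ours. Neither covers (2) with nonzero inertia, or the PPM with varying stepsizes.

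Tight bounds with varying parameters are known for convex minimization [18, 19], where $T$ is a subdifferential and rotations are excluded. If one is free to design the method, the optimal order of the squared residual is $1/N^2$ [13, 16, 12]. This does not determine the performance of (2) or (4).

In this note, we assume that

$$0\le\beta_k\le\min\{1,\ \lambda_{k+1}/\lambda_k\}\qquad(0\le k<N), \tag{5}$$

and we put

$$R_N(t):=\frac{t\prod_{k=0}^{N-1}(1+\beta_k^2\lambda_k^2t)}{\prod_{k=0}^{N}(1+\lambda_k^2t)},\qquad \Gamma_N:=\sup_{t>0}R_N(t). \tag{6}$$

We prove that, for every maximal monotone $T$ and every solution $x^*$,

$$\|g^N\|^2\le\Gamma_N\|x^0-x^*\|^2, \tag{7}$$

and that equality is attained when $\dim H\ge2$. For linear $T$, the bound (7) follows from von Neumann's inequality. Our contribution is that, under (5), no nonlinear operator is worse.

Section 2 gives the extremal example. It also shows that the inequalities used in [10, 15] cannot yield (7) for method (2), and that (7) can fail outside the range (5). Section 3 proves (7) by comparing each iterate with a weighted average of all earlier ones, and then derives the exact form of (3).

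## 2. Features of the worst case

In terms of the residuals, (4) says that

$$\bar x^k=x^{k+1}+\lambda_kg^k,\qquad \bar x^{k+1}=x^{k+1}-\beta_k\lambda_kg^k. \tag{8}$$

If $\lambda_k\equiv\lambda$, the substitution $s=\lambda^2t/(1+\lambda^2t)$ in (6) gives

$$\lambda^2\Gamma_N=\max_{0\le s\le1}\ s\prod_{k=0}^{N-1}\bigl(1-(1-\beta_k^2)s\bigr). \tag{9}$$

The following standard observation contains [15, Lemma 2]. It shows that under (5) the best residual is the last one.

**Lemma 1** (Monotonicity of the residuals)
Under (5), we have $\|g^{k+1}\|\le\|g^k\|$ for $0\le k<N$.

*Proof.* By (8), $x^{k+2}-x^{k+1}=-\lambda_{k+1}g^{k+1}-\beta_k\lambda_kg^k$. Hence

$$\begin{aligned}2\langle x^{k+2}-x^{k+1},g^{k+1}-g^k\rangle={}&(\lambda_{k+1}+\beta_k\lambda_k)\bigl(\|g^k\|^2-\|g^{k+1}\|^2\bigr)\\&-(\lambda_{k+1}-\beta_k\lambda_k)\|g^{k+1}-g^k\|^2.\end{aligned} \tag{10}$$

The left-hand side is nonnegative because $T$ is monotone, and the claim follows. $\square$

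The lower bound comes from the family of operators used in [10].

**Example 1** (attains $\Gamma_N$)
Identify $\mathbb R^2$ with $\mathbb C$ and let $T(x)=\mathrm i\sqrt t\,x$, where $t>0$. By (8),

$$\bar x^k=(1+\mathrm i\lambda_k\sqrt t)\,x^{k+1},\qquad \bar x^{k+1}=(1-\mathrm i\beta_k\lambda_k\sqrt t)\,x^{k+1}.$$

Therefore $\|g^N\|^2=t\|x^{N+1}\|^2=R_N(t)\|x^0\|^2$, and $x^*=0$ is a solution. In a larger space, we extend $T$ by zero on the orthogonal complement of the plane.

The limit $t\to\infty$ is realized by the normal cone operator of $\{0\}$. For this operator $x^{k+1}=0$ and $\bar x^{k+1}=-\beta_k\bar x^k$, so that

$$\|g^N\|^2=\frac{\prod_{k<N}\beta_k^2}{\lambda_N^2}\,\|x^0\|^2=\lim_{t\to\infty}R_N(t)\,\|x^0\|^2.$$

Since $R_N(0)=0$, one of these operators gives equality in (7).

The proofs in [10, 15] use monotonicity only between consecutive iterates, and between an iterate and $x^*$. For alternating inertia this is not enough.

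**Example 2** (consecutive inequalities do not imply (7))
Consider (2) with $\lambda=1$, $\alpha_1=\alpha_3=1$ and $N=4$. By (9), $\Gamma_4=\max_{0\le s\le 1} s(1-s)^2=4/27$.

Generate $(x^{k+1},g^k)$ for $k=0,1,2$ as in Example 1, with $t=1/3$ and $\|x^0\|=1$. Then $\|g^2\|^2=3/16$ and $\|\bar x^3\|^2=3/4$. Now set $g^3=g^4=\bar x^3/2$, so that (8) gives $x^4=\bar x^3/2$ and $x^5=0$. We have $\langle g^k,x^{k+1}\rangle\ge0$ for $0\le k\le4$, and the quantity (10) vanishes for $0\le k\le3$. Nevertheless $\|g^4\|^2=3/16>4/27$.

**Example 3** (violates (7) outside the range (5))
Let $T$ be the subdifferential of $x\mapsto\max\{cx,-dx\}$ on $\mathbb R$, where $c,d>0$. The only solution is $0$, and $g^k$ is the projection of $\bar x^k/\lambda_k$ onto $[-d,c]$. In each case below, $|x^0|=1$ and $|g^N|^2>\Gamma_N$.

(a) *A negative $\beta_k$.* Let $N=1$, $\lambda_k\equiv1$ and $\beta_0=\beta\in(-1,0)$. With $x^0=1$ and $c=1/(2+\beta)$, we get $g^0=g^1=c$. If $\beta^2\le1/2$, then $\Gamma_1=1/(4-4\beta^2)$, which is less than $c^2$ because $5\beta^2+4\beta<0$. Otherwise $\Gamma_1=\beta^2$, which is less than $c^2$ because $|\beta|(2-|\beta|)<1$.

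(b) *A factor $\beta_k>1$.* Let $N=2$, $\lambda_0=1$, $\lambda_1=\lambda_2=\Lambda>0$, $\beta_0=\beta>1$ and $\beta_1=0$. With $x^0=-1$, $d=1$ and $c=\beta/(2\Lambda)$, we get $\bar x^1=\beta$ and $g^1=g^2=c$. On the other hand,

$$R_2(t)=\frac{1+\beta^2t}{1+t}\cdot\frac{t}{(1+\Lambda^2t)^2}<\frac{\beta^2}{4\Lambda^2}=c^2,$$

and the supremum of $R_2$ is attained. For $\Lambda\ge\beta$, only the restriction $\beta_0\le1$ is violated.

(c) *A factor $\beta_k>\lambda_{k+1}/\lambda_k$.* Let $N=2$, $(\lambda_0,\lambda_1,\lambda_2)=(1,\Lambda,1)$ with $\Lambda>1$, and $(\beta_0,\beta_1)=(0,1)$. Then $R_2(t)=t/(1+t)^2$ and $\Gamma_2=1/4$. With $x^0=-1$, $d=1/(1+\Lambda)$ and $c=1$, we get $g^0=g^1=-d$ and $g^2=\Lambda/(1+\Lambda)>1/2$.

Case (a), and case (b) with $\Lambda=1$, are runs of (2). Thus (7) fails for that method, at $N=1$ or $N=2$, for every $\alpha_1\in(-1,0)\cup(1,\infty)$.

## 3. The exact worst-case residual

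For $\delta\ge0$, the *$\delta$-enlargement* of $T$ [5] is defined by

$$w\in T^\delta(z)\iff\langle x-z,g-w\rangle\ge-\delta\quad\text{whenever } g\in T(x).$$

We need the following case of the transportation formula of [6].

**Lemma 2** (Averaging)
Let $w\in T^\delta(z)$, $g\in T(x)$ and $\kappa\in[0,1]$. Put

$$z'=x-\kappa(x-z),\quad w'=g-\kappa(g-w),\quad \delta'=\kappa\delta+\kappa(1-\kappa)\langle x-z,g-w\rangle.$$

Then $\delta'\ge0$ and $w'\in T^{\delta'}(z')$.

*Proof.* We have $\delta'\ge\kappa^2\delta\ge0$. For $\tilde g\in T(\tilde x)$,

$$\langle\tilde x-z',\tilde g-w'\rangle=\kappa\langle\tilde x-z,\tilde g-w\rangle+(1-\kappa)\langle\tilde x-x,\tilde g-g\rangle-\kappa(1-\kappa)\langle x-z,g-w\rangle\ge-\delta'.\qquad\square$$

For $\sigma\in(0,1)$, write $\rho=\sqrt{\sigma(1-\sigma)}$. For $|h|<\rho$, let

$$\Phi_{\sigma,h}(u,w):=\frac{\sigma\|u\|^2-2h\langle u,w\rangle+(1-\sigma)\|w\|^2}{\rho^2-h^2}.$$

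This is the positive definite quadratic form with matrix $S^{-1}$, where $S=\begin{pmatrix}1-\sigma&h\\h&\sigma\end{pmatrix}$. Our Lyapunov function is

$$V_\sigma(y):=\inf\Bigl\{\Phi_{\sigma,h}(y-z,w)+\frac{2\delta}{\rho-h}\ :\ -\rho<h\le0,\ \ \delta\ge0,\ \ z\in H,\ \ w\in T^\delta(z)\Bigr\}. \tag{11}$$

Taking $h=\delta=0$ gives

$$V_\sigma(y)\le\frac{\|y-z\|^2}{1-\sigma}+\frac{\|w\|^2}{\sigma}\qquad\text{whenever } w\in T(z). \tag{12}$$

Thus $V_\sigma$ refines the $K$-functional of interpolation theory [2], whose nonlinear version for monotone operators goes back to D. Brézis [3]. The parameter $\sigma$ will increase along the iteration. It starts near $0$, where (12) bounds $V_\sigma$ in terms of the distance to a solution, and it ends at a value where $V_\sigma$ controls the residual.

We first record the algebra behind one step.

**Lemma 3** (A quadratic identity)
Let $\theta,\chi,\psi$ be real numbers with $0<\chi<\pi/2-|\theta|$ and $|\theta+\psi|<\pi/2$. Put

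$$\varphi=\theta+\psi,\quad\sigma=\sin^2\chi,\quad\varepsilon=\cos^2\theta-\sigma>0,\quad h=\sin\theta\cos\theta-\varepsilon\tan\varphi,\quad \ell=\frac{\varepsilon}{\cos\theta\cos\varphi}.$$

Then

$$\rho^2-h^2=\frac{\varepsilon(\sigma-\sin^2\psi)}{\cos^2\varphi}. \tag{13}$$

If moreover $|\psi|<\chi$, then

$$\frac{\ell^2\cos^2\theta}{\rho-h}=\frac{\varepsilon\cos(\theta-\chi)}{\cos\varphi\,\sin(\psi+\chi)}=\varepsilon\bigl(\tan\varphi+\cot(\psi+\chi)\bigr), \tag{14}$$

and for all $p,q,g\in H$,

$$\begin{aligned}\cos^2\theta\ \Phi_{\sigma,h}(\ell p+g\tan\theta,\ g-\ell q)={}&\|g\|^2+\varepsilon\bigl(\|p\|^2-\|q\|^2\bigr)+2\varepsilon\tan\varphi\,\langle p,q\rangle\\&+\frac{\varepsilon}{\sigma-\sin^2\psi}\,\|g+p\sin\psi-q\cos\psi\|^2.\end{aligned} \tag{15}$$

*Proof.* Let

$$E:=\cos2\theta+\sin2\theta\tan\varphi=\frac{\cos(\theta-\psi)}{\cos\varphi}=\frac{\cos^2\theta-\sin^2\psi}{\cos^2\varphi}.$$

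Since $\rho^2=(\cos^2\theta-\varepsilon)(\sin^2\theta+\varepsilon)$, expansion gives $\rho^2-h^2=\varepsilon E-\varepsilon^2/\cos^2\varphi$. This is (13).

Next, $\varepsilon=\cos(\theta+\chi)\cos(\theta-\chi)$, so that

$$\rho=\sin\chi\cos\chi=\sin\theta\cos\theta-\varepsilon\tan(\theta-\chi).$$

Hence

$$\rho-h=\varepsilon\bigl(\tan\varphi-\tan(\theta-\chi)\bigr)=\frac{\varepsilon\sin(\psi+\chi)}{\cos\varphi\cos(\theta-\chi)}.$$

This gives the first equality in (14). The second follows from $\theta-\chi=\varphi-(\psi+\chi)$.

Both sides of (15) are quadratic forms in $(p,q,g)$ given by real symmetric $3\times3$ matrices, and we must show that these matrices coincide. We apply both of them to the complex vector

$$v=(p,q,g)=(e^{-\mathrm i\psi},\ \mathrm ie^{-\mathrm i\psi},\ \mathrm i).$$

The real and imaginary parts of $v$ span the plane $g+p\sin\psi-q\cos\psi=0$. The last term of (15) therefore contributes nothing, and the matrix of the right-hand side maps $v$ to

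$$\bigl(\varepsilon(p+q\tan\varphi),\ \varepsilon(p\tan\varphi-q),\ g\bigr)=\Bigl(\frac{\varepsilon e^{\mathrm i\theta}}{\cos\varphi},\ -\frac{\mathrm i\varepsilon e^{\mathrm i\theta}}{\cos\varphi},\ \mathrm i\Bigr). \tag{16}$$

For the left-hand side, let $Y=1+\mathrm i\tan\theta=e^{\mathrm i\theta}/\cos\theta$. From $\sigma-\mathrm ih=e^{-\mathrm i\theta}\cos\theta-\varepsilon e^{-\mathrm i\varphi}/\cos\varphi$ we obtain $Y(\sigma-\mathrm ih)=1-\ell e^{-\mathrm i\psi}$. At $v$ we thus have

$$\begin{pmatrix}\ell p+g\tan\theta\\ g-\ell q\end{pmatrix}=Y\begin{pmatrix}1-\sigma+\mathrm ih\\ h+\mathrm i\sigma\end{pmatrix}=Y\,S\begin{pmatrix}1\\ \mathrm i\end{pmatrix}.$$

So the matrix of the left-hand side maps $v$ to $Y\cos^2\theta\,(\ell,\,-\mathrm i\ell,\,\tan\theta+\mathrm i)$, which equals (16).

The difference of the two symmetric matrices annihilates the plane above. Hence the two forms differ by a multiple of $(g+p\sin\psi-q\cos\psi)^2$, and it remains to compare the coefficients of $g^2$. On the left this coefficient is

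$$\frac{\sigma\sin^2\theta-2h\sin\theta\cos\theta+(1-\sigma)\cos^2\theta}{\rho^2-h^2}=\frac{\varepsilon E}{\rho^2-h^2}=\frac{\cos^2\theta-\sin^2\psi}{\sigma-\sin^2\psi}=1+\frac{\varepsilon}{\sigma-\sin^2\psi},$$

which is the coefficient on the right. $\square$

The next lemma is the heart of the proof.

**Lemma 4** (One relaxed step)
Let $0\le B\le A<\pi/2$ and $0<\varepsilon<\cos^2A$. Put $\sigma=\cos^2A-\varepsilon$ and $\sigma'=\cos^2B-\varepsilon$. If $g\in T(x)$, then

$$\cos^2B\ V_{\sigma'}(x-g\tan B)\le\cos^2A\ V_\sigma(x+g\tan A). \tag{17}$$

*Proof.* Write $\sigma=\sin^2\chi$ and $\sigma'=\sin^2\chi'$ with $0<\chi\le\chi'<\pi/2$, and let $\rho'=\sqrt{\sigma'(1-\sigma')}$. Since $\varepsilon>0$, we have $\chi<\pi/2-A$ and $\chi'<\pi/2-B$.

Take any $(h,\delta,z,w)$ that is feasible in (11) for $\sigma$. We construct a feasible point $(h',\delta',z',w')$ for $\sigma'$ and compare the two values.

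*Construction.* Define $\varphi\in(-\pi/2,\pi/2)$ by $h=\sin A\cos A-\varepsilon\tan\varphi$. Since $h\le0$ and $\varepsilon<\cos^2A$, we have $\tan\varphi\ge\tan A$. Thus $\psi:=\varphi-A$ lies in $[0,\pi/2-A)$. From $|h|<\rho$ and (13) with $\theta=A$, we get $\psi<\chi\le\chi'$. Put

$$\varphi'=\psi-B\in(-\pi/2,\pi/2),\qquad h'=-\sin B\cos B-\varepsilon\tan\varphi'.$$

By (13) with $\theta=-B$, we have $|h'|<\rho'$. Also, $\varphi'\ge-B$ gives

$$h'\le-\sin B\cos B+\varepsilon\tan B=-\sigma'\tan B\le0.$$

Let

$$\ell=\frac{\varepsilon}{\cos A\cos\varphi},\qquad \ell'=\frac{\varepsilon}{\cos B\cos\varphi'},\qquad\kappa=\frac{\ell'}{\ell}.$$

As $B\le A$ and $|\varphi'|\le\varphi$, we have $0<\kappa\le1$. Let $z',w',\delta'$ be given by Lemma 2 with this $\kappa$. Then $(h',\delta',z',w')$ is feasible.

*Comparison.* Put

$$p=\frac{x-z}{\ell}=\frac{x-z'}{\ell'},\qquad q=\frac{g-w}{\ell}=\frac{g-w'}{\ell'},\qquad \eta=\frac{\delta}{\ell^2},\qquad m=\eta+\langle p,q\rangle.$$

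Here $\eta\ge0$, and $m\ge0$ because $w\in T^\delta(z)$. The definition of $\delta'$ becomes

$$\frac{\delta'}{\ell'^2}=\eta+\Bigl(\frac1\kappa-1\Bigr)m.$$

We have to show that $L'\le L$, where

$$L=\cos^2A\Bigl(\Phi_{\sigma,h}(\ell p+g\tan A,\ g-\ell q)+\frac{2\delta}{\rho-h}\Bigr),$$

$$L'=\cos^2B\Bigl(\Phi_{\sigma',h'}(\ell'p-g\tan B,\ g-\ell'q)+\frac{2\delta'}{\rho'-h'}\Bigr).$$

Apply (14) and (15) to the angles $(A,\chi,\psi)$ and $(-B,\chi',\psi)$, which share the same $\varepsilon$. Substituting $\langle p,q\rangle=m-\eta$, we obtain

$$\begin{aligned}\frac{L-L'}{\varepsilon}={}&\Bigl(\frac1{\sigma-\sin^2\psi}-\frac1{\sigma'-\sin^2\psi}\Bigr)\|g+p\sin\psi-q\cos\psi\|^2\\&+2\bigl(\cot(\psi+\chi)-\cot(\psi+\chi')\bigr)\eta+2Mm,\end{aligned} \tag{18}$$

where

$$M=\tan\varphi-\tan\varphi'-\Bigl(\frac1\kappa-1\Bigr)\frac{\cos(B+\chi')}{\cos\varphi'\,\sin(\psi+\chi')}.$$

The first two terms of (18) are nonnegative, since $\sin^2\psi<\sigma\le\sigma'$ and $0<\psi+\chi\le\psi+\chi'<\pi$.

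It remains to show that $M\ge0$. The product-to-sum formulas give

$$\tan\varphi-\tan\varphi'=\frac{\sin(A+B)}{\cos\varphi\cos\varphi'},\qquad \frac1\kappa-1=\frac{\sin(A+B)\sin(\psi+A-B)}{\cos A\cos\varphi},$$

$$\cos A\sin(\psi+\chi')-\cos(B+\chi')\sin(\psi+A-B)=\cos\varphi'\,\sin(\chi'-A+B).$$

Consequently,

$$M=\frac{\sin(A+B)\,\sin(\chi'-A+B)}{\cos A\,\cos\varphi\,\sin(\psi+\chi')}.$$

Finally, since $\sigma>0$ and $0\le B\le A$,

$$\sin^2\chi'=\sigma+\sin^2A-\sin^2B\ge\sin(A+B)\sin(A-B)\ge\sin^2(A-B).$$

Hence $\chi'\ge A-B$ and $M\ge0$. So $L'\le L$, and taking the infimum over $(h,\delta,z,w)$ proves (17). $\square$

**Lemma 5** (The last step)
Let $0<A<\pi/2$ and $\sigma=\cos^2A$. If $g\in T(x)$, then $\|g\|^2\le\cos^2A\ V_\sigma(x+g\tan A)$.

*Proof.* Write $c=\cos A$ and $s=\sin A$, so that $\rho=sc$. Take a feasible $(h,\delta,z,w)$, and put

$$u=x+g\tan A-z,\qquad r=c(x-z)-s(g-w).$$

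Then $cu+sw=2sg+r$ and

$$\|cu-sw\|^2=\|r\|^2+4\rho\langle x-z,g-w\rangle\ge\|r\|^2-4\rho\delta.$$

Therefore

$$\begin{aligned}\Phi_{\sigma,h}(u,w)+\frac{2\delta}{\rho-h}&=\frac1{2\rho}\Bigl(\frac{\|cu+sw\|^2}{\rho+h}+\frac{\|cu-sw\|^2+4\rho\delta}{\rho-h}\Bigr)\\&\ge\frac1{2\rho}\Bigl(\frac{\|2sg+r\|^2}{\rho+h}+\frac{\|r\|^2}{\rho-h}\Bigr)\ge\frac{\|2sg\|^2}{4\rho^2}=\frac{\|g\|^2}{c^2}.\end{aligned}$$

The last inequality combines the triangle and Cauchy–Schwarz inequalities. $\square$

We can now state the main result. Its first part does not require (1) to be solvable.

**Theorem 1** (Exact worst-case residual)
Let $T$ be maximal monotone on $H$, let $N\ge0$, and let the iterates be generated by (4) with parameters satisfying (5). Put $\sigma(t):=tR_N'(t)/R_N(t)$.

(i) Let $t>0$ satisfy $\sigma(t)>0$. Then $\sigma(t)<1$, and whenever $w\in T(z)$,

$$\|g^N\|^2\le R_N(t)\Bigl(\frac{\|x^0-z\|^2}{1-\sigma(t)}+\frac{\|w\|^2}{t\,\sigma(t)}\Bigr). \tag{19}$$

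(ii) For every $x^*\in T^{-1}(0)$,

$$\min_{0\le k\le N}\|g^k\|^2=\|g^N\|^2\le\Gamma_N\|x^0-x^*\|^2. \tag{20}$$

(iii) If $\dim H\ge2$, then each of (19) and (20) holds with equality for some maximal monotone operator and some data with $g^N\ne0$.

*Proof.* (i) Suppose that $N\ge1$ and $\beta_{N-1}\lambda_{N-1}=\lambda_N$. Then $R_N=R_{N-1}$, and $\|g^N\|\le\|g^{N-1}\|$ by Lemma 1, so we can replace $N$ by $N-1$. We may therefore assume that $N=0$ or $\beta_{N-1}\lambda_{N-1}<\lambda_N$.

Define angles in $[0,\pi/2)$ by $\tan A_k=\lambda_k\sqrt t$ and $\tan B_k=\beta_k\lambda_k\sqrt t$. Condition (5) says that $0\le B_k\le\min\{A_k,A_{k+1}\}$. For $0\le k\le N$, put

$$\varepsilon_k=\sum_{j=k}^{N-1}\bigl(\sin^2A_{j+1}-\sin^2B_j\bigr),\qquad\sigma_k=\cos^2A_k-\varepsilon_k.$$

Then $\varepsilon_N=0$. For $k<N$ we have $\varepsilon_k>0$ and

$$\sigma_{k+1}=\cos^2B_k-\varepsilon_k\ge\sigma_k.$$

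Logarithmic differentiation of (6) gives

$$\sigma(t)=1-\sum_{k\le N}\sin^2A_k+\sum_{k<N}\sin^2B_k=\sigma_0.$$

Hence $0<\sigma_k<1$ for all $k$, and in particular $\sigma(t)<1$.

Let $V_\sigma$ be the function (11) for the operator $T/\sqrt t$, and let $\hat g^k=g^k/\sqrt t$. By (8),

$$\bar x^k=x^{k+1}+\hat g^k\tan A_k,\qquad\bar x^{k+1}=x^{k+1}-\hat g^k\tan B_k.$$

Applying Lemma 5 at step $N$ and Lemma 4 at steps $N-1,\dots,0$, we obtain

$$\|g^N\|^2\le t\cos^2A_N\,V_{\sigma_N}(\bar x^N)\le t\cos^2A_N\prod_{k<N}\frac{\cos^2A_k}{\cos^2B_k}\ V_{\sigma_0}(x^0)=R_N(t)\,V_{\sigma_0}(x^0).$$

Now (19) follows from (12), applied to the pair $(z,w/\sqrt t)$.

(ii) The equality is Lemma 1. The continuous function $\sigma(t)$ tends to $1$ as $t\to0$. As $t\to\infty$, it tends to $\#\{k<N:\beta_k\neq0\}-N\le0$. It therefore takes every value in $(0,1)$. Use (19) with $(z,w)=(x^*,0)$, bound $R_N(t)$ by $\Gamma_N$, and let $\sigma(t)\downarrow0$.

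(iii) For (20), this is Example 1. For (19), take the rotation of Example 1 with the given $t$, and let $z=\sigma(t)x^0$ and $w=T(z)$. The bracket in (19) then equals $\|x^0\|^2$. $\square$

We return to the method of Mu and Peng. Below, $0^0=1$ and $1/0=\infty$.

**Corollary 1** (Alternating inertial steps)
Let the iterates be generated by (2) with $\alpha_j\in[0,1]$, and let $x^*\in T^{-1}(0)$. For every $N\ge0$,

$$\min_{0\le i\le N}\|x^{i+1}-\bar x^i\|^2=\|x^{N+1}-\bar x^N\|^2\le C_N\|x^0-x^*\|^2,$$

where

$$C_N=\max_{0\le s\le1}\ s(1-s)^{\lfloor N/2\rfloor}\prod_{j\le N,\ j\text{ odd}}\bigl(1-(1-\alpha_j^2)s\bigr). \tag{21}$$

With $\Sigma_N=N-\sum_{j\le N,\ j\text{ odd}}\alpha_j^2$, we have

$$\frac1{e(\Sigma_N+1)}\le C_N\le\frac1{e\,\Sigma_N}. \tag{22}$$

If $\dim H\ge2$, then $C_N$ is attained for each sequence $\{\alpha_j\}$. In that case, the smallest constant that can replace $1/k$ in (3) for all such sequences is $(1-1/k)^{k-1}/k$.

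*Proof.* The bound, formula (21) and its attainment follow from Theorem 1 and (9).

For $\tau,s\in[0,1]$, we have $(1-s)^\tau\le1-\tau s\le e^{-\tau s}$. Hence the function maximized in (21) lies between $s(1-s)^{\Sigma_N}$ and $se^{-\Sigma_Ns}$. Evaluating the former at $s=1/(\Sigma_N+1)$ and maximizing the latter gives (22).

By Lemma 1, the left-hand side of (3) equals $\|x^{N+1}-\bar x^N\|^2$ with $N=2k-1$. The constant $C_{2k-1}$ is nondecreasing in each $\alpha_j$. For $\alpha_j\equiv1$, it equals $\max_{0\le s\le1} s(1-s)^{k-1}=(1-1/k)^{k-1}/k$. $\square$

For a constant inertial stepsize $\alpha\in[0,1]$, the estimate (22) gives

$$\lim_{N\to\infty}NC_N=\frac{2}{e\,(2-\alpha^2)}.$$

Passing from $\alpha=0$ to $\alpha=1$ therefore doubles the worst-case squared residual asymptotically.

**Corollary 2** (PPM with arbitrary stepsizes)
Let $x^{k+1}=J_{\lambda_kT}(x^k)$ with arbitrary $\lambda_0,\dots,\lambda_N>0$, and let $x^*\in T^{-1}(0)$. Then

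$$\frac{\|x^{N+1}-x^N\|^2}{\lambda_N^2}\le\Gamma_N\|x^0-x^*\|^2,\qquad\Gamma_N=\sup_{t>0}\frac{t}{\prod_{k=0}^N(1+\lambda_k^2t)},$$

and the bound is attained if $\dim H\ge2$. With $Q=\sum_{k\le N}\lambda_k^2$ and $n=Q/\max_{k\le N}\lambda_k^2$, we have

$$\frac1{eQ}\le\Gamma_N\le\frac{(1-1/n)^{n-1}}{Q}.$$

*Proof.* Condition (5) holds with $\beta_k\equiv0$, so Theorem 1 applies. By concavity of the logarithm,

$$(1+Qt/n)^n\le\prod_{k\le N}(1+\lambda_k^2t)\le e^{Qt}.$$

Dividing $t$ by each of these expressions and taking suprema gives the two estimates. $\square$

Thus the worst case of the classical PPM does not depend on the order of the stepsizes, although resolvents of a nonlinear operator need not commute. The constant $1/Q$ of [4] exceeds the exact one by a factor that tends to $e$ as $n\to\infty$.

For constant $\lambda_k$, scheme (4) is the Krasnosel'skiĭ–Mann iteration of $2J_{\lambda T}-I$ with weights $(1+\beta_k)/2$, and every nonexpansive map on $H$ has this form. So, when $\dim H\ge2$, formula (9) also gives the exact worst-case residual of that iteration for every sequence of weights in $[1/2,1]$. For constant weights it reduces to the bounds of [10, 14].

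## 4. Concluding remarks

We have determined how far the nonasymptotic bound (3) can be improved. For every sequence of inertial stepsizes in $[0,1]$, and in every dimension at least two, the optimal constant is the maximum of the explicit polynomial in (21). The same argument covers the PPM with arbitrary stepsizes, and every over-relaxation schedule satisfying (5).

Outside the range (5), Example 3 shows that a piecewise linear function of one variable can be worse than every rotation. We have not determined the exact worst case there. Under-relaxed schedules and alternating inertial stepsizes larger than $1$ are the natural cases to consider next.

## References

1. F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 9:3–11, 2001.
2. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction*. Springer, 1976.
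3. D. Brézis. Classes d'interpolation associées à un opérateur monotone. *C. R. Acad. Sci. Paris Sér. A*, 276:1553–1556, 1973.
4. H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel J. Math.*, 29(4):329–345, 1978.
5. R. S. Burachik, A. N. Iusem, and B. F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.*, 5:159–180, 1997.
6. R. S. Burachik, C. A. Sagastizábal, and B. F. Svaiter. ε-enlargements of maximal monotone operators: theory and applications. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pages 25–43. Kluwer, 1999.
7. D. Davis and W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, pages 115–163. Springer, 2016.
8. Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.*, 145:451–482, 2014.
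9. J. Eckstein and D. P. Bertsekas. On the Douglas–Rachford splitting method and the proximal point algorithm for maximal monotone operators. *Math. Program.*, 55:293–318, 1992.
10. G. Gu and J. Yang. Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems. *SIAM J. Optim.*, 30(3):1905–1921, 2020. Preprint version: arXiv:1904.05495.
11. F. Iutzeler and J. M. Hendrickx. A generic online acceleration scheme for optimization algorithms via relaxation and inertia. *Optim. Methods Softw.*, 34(2):383–405, 2019.
12. Z. Jia, Y. Shehu, and Y. Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. *arXiv:2607.24643*, 2026.
13. D. Kim. Accelerated proximal point method for maximally monotone operators. *Math. Program.*, 190:57–87, 2021.
14. F. Lieder. *Projection Based Methods for Conic Programming: Optimal First Order Complexity and Norm Constrained Quasi Newton Methods*. PhD thesis, Heinrich-Heine-Universität Düsseldorf, 2018.
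15. Z. Mu and Y. Peng. A note on the inertial proximal point method. *Stat. Optim. Inf. Comput.*, 3(3):241–248, 2015.
16. J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *Proceedings of the 39th International Conference on Machine Learning*, 2022.
17. R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.*, 14(5):877–898, 1976.
18. A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27(3):1283–1313, 2017.
19. B. Wang, S. Ma, J. Yang, and D. Zhou. Relaxed proximal point algorithm: tight complexity bounds and acceleration without momentum. *arXiv:2410.08890*, 2024.
20. T. Yoon, J. J. Suh, E. D. H. Nguyen, B. Ying, and S. Ma. Toward a systematic understanding and interactive search of Lyapunov-style proofs in optimization. *arXiv:2606.26077*, 2026.
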